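# Training ν-Support Vector Classifiers Below the Threshold $\nu_*$: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** The ν-support vector machine returns $\mathbf w=0$ when ν is at most a data-dependent threshold $\nu_*$. The extended ν-SVM covers this range by fixing $\|\mathbf w\|=1$, which makes the problem nonconvex. We determine the exponent of its best polynomial-time approximation ratio. For $l$ training vectors in $\mathbb R^n$, two rounds of linear programs give the ratio $O((n\log l)^{1/4})$. For every $\epsilon>0$, the ratio $n^{1/4-\epsilon}$ is NP-hard, even when ν is arbitrarily close to $\nu_*$. Both results also hold for maximizing the Euclidean norm over a polytope and for computing its diameter. For these classical problems, the best bounds known to us were a ratio of order $\sqrt{n/\log n}$ and hardness factors $n^{o(1)}$. Our reduction is deterministic and does not use the PCP theorem.

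## 1 Introduction

Let $\mathbf x_1,\dots,\mathbf x_l\in\mathbb Q^n$ be feature vectors with labels $y_i\in\{1,-1\}$. The ν-SVM (Schölkopf et al. 2000) is trained through the dual problem

$$
(D_\nu)\qquad \min\ \tfrac12\Big\|\sum_{i=1}^l\alpha_iy_i\mathbf x_i\Big\|^2,\qquad \mathbf y^T\boldsymbol\alpha=0,\quad \mathbf e^T\boldsymbol\alpha\ge\nu,\quad 0\le\alpha_i\le 1/l,
$$

where $\mathbf e$ is the vector of ones. Chang and Lin (2001, Theorem 5) found the range in which this problem is useful. There are numbers $\nu_*\le\nu_{max}$ such that $(D_\nu)$ is infeasible for $\nu>\nu_{max}$, has a positive optimal value on $(\nu_*,\nu_{max}]$, and has optimal value zero on $[0,\nu_*]$. Here $\nu_{max}$ is twice the fraction of examples in the smaller class. Non-separable data always have $\nu_*>0$. A user who asks for a fraction $\nu\le\nu_*$ of margin errors then obtains $\mathbf w=0$.

To remove this restriction, Pérez-Cruz et al. (2003) introduced the extended ν-SVM, or Eν-SVM:

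$$
(E_\nu)\qquad
\begin{aligned}
\min\ &-\nu\rho+\frac1l\sum_{i=1}^l\xi_i\\
&y_i(\mathbf w^T\mathbf x_i+b)\ge\rho-\xi_i,\quad \xi_i\ge0,\quad i=1,\dots,l,\\
&\|\mathbf w\|=1.
\end{aligned}\tag{1.1}
$$

The margin ρ may now be negative. Above $\nu_*$ this problem gives the usual classifier. For the remaining range, there are local methods which solve a sequence of linear programs, and a global cutting plane method without a polynomial bound (Pérez-Cruz et al. 2003; Takeda and Sugiyama 2008; see also Takeda et al. 2012). We are interested in what a polynomial-time method can guarantee in this range.

In Section 2 we recall that the problem amounts to maximizing the Euclidean norm over a polytope. Norm maximization is NP-hard (Bodlaender et al. 1990), and no constant ratio is possible unless P = NP (Brieden 2002). For general quadratic programs, factors $2^{\log^\delta n}$ are hard unless NP has quasi-polynomial algorithms (Bellare and Rogaway 1995). On the algorithmic side, Brieden et al. (2001) obtain the ratio $O(\sqrt{n/\log n})$ and show that it is optimal for convex bodies given by an oracle. A much better ratio is available for centrally symmetric polytopes with few facets (Nemirovski et al. 1999), but our polytopes need not be of this kind. For general polytopes given by inequalities, we know of no earlier improvement of the exponent $1/2$, and of no NP-hardness result with a positive exponent.

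We show that the correct exponent is $1/4$. Section 3 gives a method with ratio $O((n\log l)^{1/4})$ (Theorem 1 and Corollary 1). It gets past the oracle bound by using the dual solutions of its linear programs. Section 4 constructs pairs of nearly orthogonal polytopes. With them, Section 5 proves that the ratio $n^{1/4-\epsilon}$ is NP-hard (Theorem 2) and draws the same conclusions for the diameter of a polytope. Section 6 contains discussions and conclusions.

## 2 The Relation Between Eν-SVM and Norm Maximization

The facts in this section are known (Crisp and Burges 2000; Takeda et al. 2012), and we include them to fix the notation. Let $0<\nu\le\nu_{max}$. For any $\mathbf w\in\mathbb R^n$, let $H_\nu(\mathbf w)$ be the minimum of (1.1) over $b,\rho,\boldsymbol\xi$, with the norm constraint omitted. The optimal value of $(E_\nu)$ is

$$\gamma_\nu\equiv\min_{\|\mathbf w\|=1}H_\nu(\mathbf w).$$

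For a compact set $K$, write $R(K)\equiv\max_{\mathbf w\in K}\|\mathbf w\|$. We also write $t_+\equiv\max(t,0)$.

**Lemma 1** *Let $U_\nu\equiv\{\sum_i\alpha_iy_i\mathbf x_i\mid \mathbf y^T\boldsymbol\alpha=0,\ \mathbf e^T\boldsymbol\alpha=\nu,\ 0\le\alpha_i\le1/l\}$. Then*

$$H_\nu(\mathbf w)=\max_{\mathbf z\in U_\nu}(-\mathbf w^T\mathbf z).\tag{2.1}$$

*If $\nu>\nu_*$ and $\mathbf z^*$ is the shortest vector of $U_\nu$, then $\mathbf z^*/\|\mathbf z^*\|$ solves $(E_\nu)$. If $\nu\le\nu_*$, let $K_\nu\equiv\{\mathbf w\mid H_\nu(\mathbf w)\le1\}$. Then $\gamma_\nu=0$ if $K_\nu$ is unbounded, and $\gamma_\nu=1/R(K_\nu)$ otherwise.*

**Proof.** Equation (2.1) is linear programming duality. By (Chang and Lin 2001, Theorem 1), a feasible $(D_\nu)$ has an optimal solution with $\mathbf e^T\boldsymbol\alpha=\nu$. Hence $\mathbf z^*=0$ exactly when $\nu\le\nu_*$.

Suppose $\mathbf z^*\neq0$. Every unit vector satisfies $H_\nu(\mathbf w)\ge-\|\mathbf z^*\|$. Equality holds at $\mathbf z^*/\|\mathbf z^*\|$, because $\mathbf z^T\mathbf z^*\ge\|\mathbf z^*\|^2$ on $U_\nu$.

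If $\mathbf z^*=0$, then $H_\nu$ is nonnegative, continuous and positively homogeneous. This gives the last statement. □

For $\nu\le\nu_*$, we say that a method has *ratio* $r$ if it returns $\mathbf w\ne0$ with $H_\nu(\mathbf w)/\|\mathbf w\|\le r\gamma_\nu$.

The set $K_\nu$ may have exponentially many facets. However, (1.1) shows that it is the projection of a polyhedron with only $2l+1$ inequalities. The next section uses only this property.

## 3 An Approximation Method for Eν-SVM

Consider a nonempty bounded set

$$K=\{\mathbf B\mathbf u\mid \mathbf a_i^T\mathbf u\le c_i,\ i=1,\dots,m\}\subset\mathbb R^n\tag{3.1}$$

with rational data. Let $\sigma_i(\mathbf u)\equiv c_i-\mathbf a_i^T\mathbf u$ be the slacks. For a direction $\mathbf g$, the number $v(\mathbf g)\equiv\max_{\mathbf w\in K}\mathbf g^T\mathbf w$ is the value of a linear program. An optimal dual solution $\boldsymbol\lambda(\mathbf g)\ge0$ satisfies

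$$v(\mathbf g)-\mathbf g^T\mathbf B\mathbf u=\sum_{i=1}^m\lambda_i(\mathbf g)\sigma_i(\mathbf u)\qquad\text{for all }\mathbf u.\tag{3.2}$$

This is the nonnegative factorization of slacks used by Yannakakis (1991).

Let $G\subset\{1,-1\}^n$ be a multiset which is invariant under negation, and let $\mathrm{avg}$ denote the average over $\mathbf g\in G$. We call $G$ *$t$-good* if every unit vector $\mathbf z$ satisfies

$$\tfrac12\le\mathrm{avg}\,(\mathbf g^T\mathbf z)^2\le\tfrac32,\qquad \mathrm{avg}\,(\mathbf g^T\mathbf z-t)_+\le\frac1{mn}.\tag{3.3}$$

**Algorithm 1**

1. *For each $\mathbf g\in G$, maximize $\mathbf g^T\mathbf w$ over $K$. Record a maximizer, the value $v(\mathbf g)$, and a dual solution $\boldsymbol\lambda(\mathbf g)$.*
2. *Form the directions*
$$\mathbf d_0=\mathrm{avg}\ v(\mathbf g)\mathbf g,\qquad \mathbf d_i=-\mathrm{avg}\ \lambda_i(\mathbf g)\mathbf g,\quad i=1,\dots,m.$$
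*For $i=0,\dots,m$, record a maximizer of $\mathbf d_i^T\mathbf w$ over $K$.*
3. *Output the longest of the recorded maximizers.*

Solving one linear program for each constraint resembles the method of Spielman et al. (2012) for finding sparse vectors. Here the directions have to be learned from the first round. The estimate (3.5) below is the usual truncation proof of the level-one inequality (Talagrand 1996).

**Lemma 2** *If $G$ is $t$-good and the output of Algorithm 1 has norm $M$, then*
$$R(K)\le\big(4+\sqrt{2(t+2)}\,n^{1/4}\big)M.$$

**Proof.** Let $\mathbf w^*=\mathbf B\mathbf u^*$ have norm $R\equiv R(K)$, with $\mathbf u^*$ feasible. Define $f_i(\mathbf g)\equiv\lambda_i(\mathbf g)\sigma_i(\mathbf u^*)\ge0$. Step 1 gives $|v(\mathbf g)|\le\sqrt n\,M$. From (3.2), $M\le R$ and $\mathrm{avg}\ \mathbf g=0$,

$$f_i(\mathbf g)\le2\sqrt n\,R,\qquad \sum_{i=1}^m\mathrm{avg}\ f_i(\mathbf g)=\mathrm{avg}\ v(\mathbf g)\le\sqrt n\,M.$$

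Step 2 gives $\mathbf d_i^T\mathbf w^*\le\|\mathbf d_i\|M$ for every $i$. Multiply the identity $\mathbf g^T\mathbf w^*=v(\mathbf g)-\sum_if_i(\mathbf g)$ by $\mathbf g^T\mathbf w^*$ and average. With (3.3),

$$\frac{R^2}2\le\mathbf d_0^T\mathbf w^*+\sum_{i=1}^m\sigma_i(\mathbf u^*)\,\mathbf d_i^T\mathbf w^*\le M\Big(\|\mathbf d_0\|+\sum_{i=1}^m\|\mathrm{avg}\ f_i(\mathbf g)\mathbf g\|\Big).\tag{3.4}$$

For any unit vector $\mathbf z$ we have $\mathrm{avg}\,|\mathbf g^T\mathbf z|\le2$, so $\|\mathbf d_0\|\le2\sqrt n\,M$. In addition, $\mathbf g^T\mathbf z\le t+(\mathbf g^T\mathbf z-t)_+$. Multiplying by $f_i(\mathbf g)$, averaging, and maximizing over $\mathbf z$ gives

$$\|\mathrm{avg}\ f_i(\mathbf g)\mathbf g\|\le t\ \mathrm{avg}\ f_i(\mathbf g)+\frac{2\sqrt n\,R}{mn}.\tag{3.5}$$

Therefore (3.4) implies $R^2\le2(t+2)\sqrt n\,M^2+4MR$. Solving this quadratic inequality gives the result. □

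**Lemma 3** *Take $N=400m^2n^3$ independent uniform sign vectors together with their negatives. With probability at least $1/2$, they form a $t$-good set for $t=\sqrt{2\ln(4mn)}$. For every fixed $\delta>0$, a $t$-good set with $t=O((mn)^\delta)$ can be constructed deterministically in polynomial time.*

**Proof.** The expected squared Frobenius norm of $\mathrm{avg}\ \mathbf g\mathbf g^T-\mathbf I$ is at most $n^2/N$. Thus the first part of (3.3) fails with probability at most $1/100$.

For a fixed unit vector $\mathbf z$, Hoeffding's inequality gives

$$\mathbb E(\mathbf g^T\mathbf z-t)_+\le\int_t^\infty e^{-x^2/2}\,dx\le\frac1{4mn}.$$

For a 1-Lipschitz function ψ and independent random signs $\varepsilon_j$, symmetrization and contraction (Ledoux and Talagrand 1991) give

$$\mathbb E\sup_{\|\mathbf z\|=1}\Big(\frac1N\sum_{j}\psi(\mathbf g_j^T\mathbf z)-\mathbb E\psi(\mathbf g^T\mathbf z)\Big)\le2\,\mathbb E\Big\|\frac1N\sum_j\varepsilon_j\mathbf g_j\Big\|\le2\sqrt{\frac nN}=\frac1{10mn}.$$

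Apply this with $\psi(x)=\frac12((x-t)_++(-x-t)_+)$. By Markov's inequality, the second part of (3.3) fails with probability at most $1/4+1/10$.

For the deterministic version, fix $k$ and take a $2k$-wise independent multiset of sign vectors, together with its negatives. Such a multiset can be constructed in time $n^{O(k)}$ (Alon et al. 1986). Then $\mathrm{avg}(\mathbf g^T\mathbf z)^2=1$ and $\mathrm{avg}(\mathbf g^T\mathbf z)^{2k}\le(2k)^k$. Since $(x-t)_+\le x^{2k}/t^{2k-1}$, we may take $t=((2k)^kmn)^{1/(2k-1)}$. Choose $k$ with $1/(2k-1)\le\delta$. □

Algorithm 1 solves polynomially many linear programs. Their primal and dual solutions can be found exactly in polynomial time, so the directions $\mathbf d_i$ have polynomial bit length. Lemmas 2 and 3 therefore prove the following theorem.

**Theorem 1** *For a set $K$ given by (3.1), a randomized polynomial-time algorithm finds $\mathbf w\in K$ such that, with probability at least $1/2$,*
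$$R(K)\le O\big((n\log(2mn))^{1/4}\big)\,\|\mathbf w\|.$$
*For every fixed $\delta>0$, a deterministic polynomial-time algorithm achieves the factor $O(n^{1/4}(mn)^\delta)$.*

Repeating the algorithm and keeping the longest output makes the failure probability exponentially small.

**Corollary 1** *For $0<\nu\le\nu_*$, problem $(E_\nu)$ has a randomized polynomial-time method with ratio $O((n\log l)^{1/4})$. For every fixed $\delta>0$, it has a deterministic one with ratio $O(n^{1/4}l^\delta)$.*

**Proof.** First maximize each of the $2n$ functions $\pm w_j$ over $K_\nu$. If one of these programs is unbounded, its unbounded ray gives $\mathbf w\ne0$ with $H_\nu(\mathbf w)=0$, which is optimal.

Otherwise $K_\nu$ is bounded. By (2.1) the $\mathbf x_i$ then span $\mathbb R^n$, so $n\le l$. Apply Theorem 1 with $m=2l+1$, and then Lemma 1. □

## 4 Nearly Orthogonal Polytopes

We now prepare the hardness proof. By a *system* we mean a cone $\mathcal C=\{\mathbf u\ge0\mid\mathbf A\mathbf u=0\}$ with the following properties:

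- The entries of $\mathbf A$ are $0,\pm1$.
- One coordinate $u_0$, called the *mass*, satisfies $u_j\le u_0$ for all $j$ and all $\mathbf u\in\mathcal C$.
- Some of the other coordinates are designated as the *output* of $\mathbf u$.

The *size* of a system is its number of variables plus its number of equations. Its *radius* is the largest norm of the output of a point with mass at most one.

Fix an integer $k\ge2$ and a prime $q\ge(8k)^k$. Both are constants. For an integer $d\ge1$, put

$$\mathbb F=\mathbb F_q,\qquad T=kd,\qquad V=q^{2T}.$$

We will encode each assignment of $2^d$ Boolean variables as a 0-1 vector in $\mathbb R^V$ with $\sqrt V$ ones. For each literal, we will give a small system whose outputs include the encodings of all assignments satisfying that literal. The outputs for two opposite literals will be nearly orthogonal.

The encoding is the table of a hash function computed along a binary tree. As in the sum-check protocol (Lund et al. 1992), a difference at a leaf is passed upward by evaluating polynomials at random points. If every level had its own random point and an inverse polynomial error, the table would have quasi-polynomial size. We avoid this by letting all levels read the same stream of constant-size seeds. The tool which makes this possible is a tree code (Schulman 1996). For completeness we give the standard existence proof.

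**Lemma 4** *In time $2^{O(d)}$ one can find matrices $G_1,\dots,G_T\in\mathbb F^{4k\times2}$ with the following property. For every $r\le T$ and all $a_1,\dots,a_r\in\mathbb F^2$ with $a_1\ne0$, at most $r/k$ of the vectors*
$$\sum_{i=1}^jG_{j-i+1}a_i,\qquad j=1,\dots,r,$$
*are zero.*

**Proof.** Choose the matrices independently and uniformly. The $j$th vector is $G_ja_1$ plus a function of $G_1,\dots,G_{j-1}$. Hence the $r$ vectors are independent and uniform in $\mathbb F^{4k}$. The probability that more than $r/k$ of them vanish is at most $2^rq^{-4r}$.

There are at most $q^{2r}$ sequences of length $r$, and $\sum_{r\ge1}(2q^{-2})^r<1$. So suitable matrices exist. Exhaustive search takes time $q^{O(kT)}=2^{O(d)}$. □

A *stream* is an element of $\mathbb F^T$. We regard an ordered pair of streams as an element $a\in(\mathbb F^2)^T$. For a sequence of seeds $s\in\mathbb F^T$, define the stream $z=\mathrm{merge}(s,a)$ by

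$$E_j(a)=\sum_{i<j}G_{j-i}a_i\in\mathbb F^{4k},\qquad z_j=\sum_{c=1}^{4k}E_j(a)_c\,s_j^{\,c-1}.\tag{4.1}$$

Thus $z_j$ depends only on $a_1,\dots,a_{j-1}$ and $s_j$.

Let $\chi\in\{0,1\}^{2^d}$ be an assignment, and consider a complete binary tree of height $d$. Give leaf $i$ the constant stream $(\chi_i,\dots,\chi_i)$. Give each internal node the merge of the streams of its two children, using the same $s$ at every node. Define $\mathbf c_\chi\in\{0,1\}^V$, indexed by pairs $(s,z)$, by

$$\mathbf c_\chi(s,z)=1\iff\text{the root has stream } z \text{ when the seeds are } s.$$

There is one such $z$ for each $s$, so

$$\|\mathbf c_\chi\|^2=q^T=V^{1/2}.\tag{4.2}$$

Next we relax this computation along a single path of the tree. Call a nonnegative array $\pi(s,a)$, with $s\in\mathbb F^T$ and $a\in(\mathbb F^2)^T$, *causal* if for every $j=0,\dots,T-1$,

$$\sum_{a_{j+1},\dots,a_T}\pi(s,a)\quad\text{does not depend on } s_{j+1},\dots,s_T.\tag{4.3}$$

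These are homogeneous linear equations. They are the constraints of the sequence form of a strategy in an extensive game (von Stengel 1996).

For a leaf $i$ and a bit β, define the system $\mathcal C_{i,\beta}$ as follows. Its nonnegative variables are the mass $u_0$, arrays $p_h(s,z)$ for $h=0,\dots,d$, and arrays $\pi_h(s,a)$ for $h=1,\dots,d$. Its equations say:

1. $p_0(s,z)$ equals $u_0$ if $z=(\beta,\dots,\beta)$, and equals zero otherwise.
2. Each $\pi_h$ is causal.
3. Consider the ancestor of leaf $i$ at height $h$. Summing $\pi_h(s,a)$ over the stream of its child which is off the path to $i$ gives $p_{h-1}(s,\cdot)$.
4. $p_h(s,z)=\sum_{a:\ \mathrm{merge}(s,a)=z}\pi_h(s,a)$.

The output is $p_d\in\mathbb R^V$. For each fixed $s$, every array sums to $u_0$, so no variable exceeds the mass. The size is $O(dTq^{3T})$.

**Lemma 5** *If $\chi_i=\beta$, then $\mathbf c_\chi$ is the output of a point of $\mathcal C_{i,\beta}$ with mass one.*

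**Proof.** Let $p_h(s,\cdot)$ be the indicator of the stream of the ancestor of $i$ at height $h$. Let $\pi_h(s,\cdot)$ be the indicator of the pair of streams of its children. By (4.1) and induction on the height, the first $j$ symbols of every stream depend only on $s_1,\dots,s_j$. This gives (4.3). The other equations hold by construction. □

The next lemma is the main step. It concerns all feasible points, including those which are not mixtures of encodings.

**Lemma 6** *Let $p_d$ and $p_d'$ be the outputs of points of $\mathcal C_{i,0}$ and $\mathcal C_{i,1}$ with masses $u_0$ and $u_0'$. Then*
$$\sum_{s,z}p_d(s,z)\,p'_d(s,z)\le q^{3d}\,u_0u_0'.$$

**Proof.** A point of mass zero is zero, so by scaling we may assume that both masses are one. Put

$$\theta=4k/q<1,\qquad \eta=\theta^{1-1/k}.$$

Draw $s$ uniformly. Given $s$, draw $z$ from $p_h(s,\cdot)$ and $z'$ from $p_h'(s,\cdot)$ independently. Let $F_h(t)$ be the probability that $z$ and $z'$ have the same first $t$ symbols. Then $F_h(0)=1$, and $F_0(t)=0$ for $t\ge1$. We claim that for $h\ge1$ and $1\le t\le T$,

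$$F_h(t)\le\sum_{r=1}^tF_{h-1}(r-1)\,\eta^{t-r}.\tag{4.4}$$

To prove this, draw $s$ uniformly. Given $s$, draw $a$ from $\pi_h(s,\cdot)$ and $a'$ from $\pi'_h(s,\cdot)$ independently. By condition 4, the streams $z=\mathrm{merge}(s,a)$ and $z'=\mathrm{merge}(s,a')$ have the law which def$F_h$ is defined by.

Let $\mathcal F_j$ be generated by the first $j$ entries of $s$, $a$ and $a'$. By (4.3), the joint probability of $(s;\,a_1,\dots,a_{j-1};\,a'_1,\dots,a'_{j-1})$ does not depend on $s_j,\dots,s_T$. Therefore $s_j$ is uniform given $\mathcal F_{j-1}$.

The indicator $I_j$ of the event $E_j(a)\ne E_j(a')$ is $\mathcal F_{j-1}$-measurable. If $I_j=1$, then $z_j=z_j'$ requires $s_j$ to be a root of a nonzero polynomial of degree less than $4k$. This has conditional probability at most θ. Thus the $\mathcal F_j$-measurable variables

$$X_j\equiv\mathbf 1[z_j=z_j']\ \theta^{-I_j}$$

satisfy $\mathbb E[X_j\mid\mathcal F_{j-1}]\le1$.

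Let τ be the first index at which $a$ and $a'$ differ, with $\tau=\infty$ if they are equal. Suppose that $\tau=r<t$. Lemma 4, applied to the differences $a_r-a_r',\dots,a_{t-1}-a'_{t-1}$, gives

$$I_{r+1}+\dots+I_t\ge(1-1/k)(t-r).$$

If $z$ and $z'$ also agree up to time $t$, it follows that $X_{r+1}\cdots X_t\ge\eta^{-(t-r)}$. The conditional expectation of this product given $\mathcal F_r$ is at most one, and the event $\tau=r$ belongs to $\mathcal F_r$. By Markov's inequality,

$$\Pr[\min(\tau,t)=r\ \text{ and }\ z,z'\text{ agree up to time }t]\le\Pr[\tau\ge r]\ \eta^{t-r}.$$

This bound is also true, trivially, for $r=t$.

If $\tau\ge r$, the two streams of the child on the path agree in their first $r-1$ symbols. By condition 3, $\Pr[\tau\ge r]\le F_{h-1}(r-1)$. Summing over $r$ proves (4.4).

We now show by induction on $h$ that $F_h(t)\le2^t\eta^{t-h}$. This holds when $h=0$ or $t=0$. Otherwise (4.4) gives

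$$F_h(t)\le\sum_{r=1}^t2^{r-1}\eta^{r-h}\eta^{t-r}\le2^t\eta^{t-h}.$$

Finally, $1/q\le\eta\le4k\,q^{1/k-1}$. With $T=kd$ and $q\ge(8k)^k$,

$$\sum_{s,z}p_d(s,z)p_d'(s,z)=q^TF_d(T)\le q^T2^T\eta^{T-d}\le(8k)^{kd}q^{2d}\le q^{3d}.\qquad\square$$

The recursion (4.4) explains why the seeds can be shared. Each level is charged only for the time between the first difference in its input and the first difference in its output. So no seed is counted twice.

## 5 The Hardness of Eν-SVM

Consider a 3-SAT formula with $C$ clauses. Choose $d$ logarithmic in the length of the formula, so that $2^d$ is at least $3C$ and at least the number of variables. We may assume that $d$ exceeds any given constant.

We combine the systems of Section 4 by the standard formulation of a disjunction (Balas 1998).

**Lemma 7** *In polynomial time one can construct a system with $V$ output coordinates and size less than $V^2$ which has the following property. Its radius is at least $V^{1/4}$ if the formula is satisfiable, and at most $V^{1/k}$ otherwise.*

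**Proof.** Introduce a mass $u_0$ and an output $p\in\mathbb R^V$. For each occurrence $o$ of a literal "$\chi_i=\beta$", take a separate copy of $\mathcal C_{i,\beta}$, with mass $u^o_0$ and output $p^o$. For each clause, impose

$$u_0=\sum_{o\text{ in the clause}}u_0^o,\qquad p=\sum_{o\text{ in the clause}}p^o.\tag{5.1}$$

This is a system of size $O(2^ddTq^{3T})$, which is less than $q^{4T}=V^2$ for large $d$. Since $V=2^{O(d)}$, the construction takes polynomial time.

Suppose that χ satisfies the formula. In each clause choose one true literal and use the point of Lemma 5 in its copy. Set the other copies to zero. This gives a point with mass one and output $\mathbf c_\chi$, whose norm is $V^{1/4}$ by (4.2).

Suppose now that the formula is unsatisfiable, and take any point with $u_0\le1$. Fix an output coordinate ω. By (5.1), we can select in every clause an occurrence $o$ with $p^o(\omega)\ge p(\omega)/3$. The selected literals cannot be consistent, since they would then extend to a satisfying assignment. Hence

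$$p(\omega)^2\le9\sum_{(o,o')}p^o(\omega)\,p^{o'}(\omega),$$

where $(o,o')$ ranges over all pairs consisting of a negative and a positive occurrence of the same variable.

Sum over ω and apply Lemma 6. The masses of all occurrences add up to $Cu_0\le C$, so

$$\|p\|^2\le9C^2q^{3d}\le4^dq^{3d}\le q^{4d}=V^{2/k}.\qquad\square$$

The gap in Lemma 7 has exponent nearly $1/4$ in the number of outputs, but most variables are not outputs. The following product corrects this. It is similar to the self-improvement argument of Arora et al. (1997). Its useful feature is that only the number of outputs is raised to a power.

**Lemma 8** *From a system with size $S$, $V\ge2$ outputs and radius $R$, one can construct a system with size at most $(S+1)V^k$ and radius $R^k$.*

**Proof.** Place a copy of the system at every node of a $V$-ary tree with levels $0,\dots,k-1$. Require the mass of the $j$th child of a node to equal the $j$th output of that node. The new mass is the mass of the root. The new output consists of all outputs on the last level. No variable exceeds the new mass, and the size bound follows by counting nodes.

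By homogeneity, a copy with mass $u_0$ has an output of norm at most $Ru_0$. Equality is attained by scaling a maximizer. Thus each level multiplies the norm by at most $R$, and this factor can be attained on all levels simultaneously. □

To turn a system into training data, we use the following form of Hoffman's bound (Cook et al. 1986, Theorem 5). Let $\mathbf D$ be an integer matrix with $n$ columns whose subdeterminants have absolute value at most Δ. If $\mathbf D\mathbf u\le\zeta\mathbf e$ with $\zeta\ge0$, then there is a $\mathbf u'$ with

$$\mathbf D\mathbf u'\le0,\qquad\|\mathbf u-\mathbf u'\|_\infty\le n\Delta\zeta.\tag{5.2}$$

We can now prove the main theorem.

**Theorem 2** *Fix a rational $\nu\in(0,1)$ and constants $0<\epsilon<1/4$ and $\delta>0$. It is NP-hard to approximate $(E_\nu)$ with ratio $l^{1/4-\epsilon}$, and hence with ratio $n^{1/4-\epsilon}$. This holds even for instances with $n\le l$, $\gamma_\nu>0$ and $\nu<\nu_*\le\nu+\delta$.*

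**Proof.** Choose $k\ge2/\epsilon$. Lemmas 7 and 8 give a system $\mathcal C\subset\mathbb R^n$ of size at most $V^{k+2}$. Its radius $R$ satisfies

$$R\ge V^{k/4}\ \text{ if the formula is satisfiable},\qquad R\le V\ \text{ otherwise}.\tag{5.3}$$

Write $\mathcal C=\{\mathbf u\mid\mathbf D\mathbf u\le0\}$, where $\mathbf D$ has entries $0,\pm1$ and includes the $n$ rows for $\mathbf u\ge0$. Its subdeterminants have absolute value at most $n!$. Let $\mathbf S$ be the diagonal matrix with entry $1$ at output coordinates and $1/n$ elsewhere. For $\mathbf w=\mathbf S\mathbf u$, define

$$\Phi(\mathbf w)\equiv(u_0)_++n^2\,n!\sum_j\big((\mathbf D\mathbf u)_j\big)_+.$$

We can write $\Phi(\mathbf w)=\sum_{j=1}^J(\mathbf w^T\mathbf x_j)_+$, where $n\le J\le2V^{k+2}+1$ and the $\mathbf x_j$ are integer vectors of polynomial bit length. We first show that

$$R\le\sup\{\|\mathbf w\|\mid\Phi(\mathbf w)\le1\}\le2R+3.\tag{5.4}$$

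The left inequality holds because $\Phi(\mathbf S\mathbf u)=u_0$ on $\mathcal C$.

For the right one, let $\Phi(\mathbf S\mathbf u)\le1$. By (5.2), there is a $\mathbf u'\in\mathcal C$ with $\|\mathbf u-\mathbf u'\|_\infty\le1/n$. Its mass is at most 2. Therefore its output has norm at most $2R$, and its other coordinates lie in $[0,2]$. It follows that $\|\mathbf S\mathbf u'\|\le2R+2$. Since $\|\mathbf S(\mathbf u-\mathbf u')\|\le1$, this proves (5.4).

Next we define the training set. Let $l=cJ$, where $c$ is a large integer depending only on ν and δ, and put $Z=\lceil\nu l/2\rceil+1$. The negative class consists of $\mathbf x_1,\dots,\mathbf x_J$ and $Z$ copies of the origin. The positive class consists of $l-J-Z$ copies of the origin. We choose $c$ so that

$$J\le\nu l/2,\qquad l-J-Z\ge Z,\qquad 2(J+Z)/l\le\nu+\delta.$$

Giving weight $1/l$ to $Z$ origins in each class shows that $\nu_*\ge2Z/l>\nu$. We also have $\nu_*\le\nu_{max}\le\nu+\delta$.

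In the definition of $U_\nu$, each class has total weight $\nu/2$. The weights of $\mathbf x_1,\dots,\mathbf x_J$ can be chosen arbitrarily in $[0,1/l]$, because their sum is at most $\nu/2$ and the origins can carry the rest. So (2.1) gives

$$H_\nu(\mathbf w)=\Phi(\mathbf w)/l.$$

By Lemma 1 and (5.4), we have $\gamma_\nu>0$ and $R\le1/(l\gamma_\nu)\le2R+3$.

By (5.3), the values of $\gamma_\nu$ in the two cases are separated by a factor of at least $V^{k/4-1}/5$. Now $l=O(V^{k+2})$, and our choice of $k$ gives $k/4-1>(k+2)(1/4-\epsilon)$. For large $d$ the separation therefore exceeds $l^{1/4-\epsilon}$. A method with this ratio would decide whether the formula is satisfiable. □

The same arguments settle the exponent for the underlying geometric problems.

**Corollary 2** *Let $P\subset\mathbb R^n$ be a nonempty polytope given by $m$ rational inequalities. Both $R(P)$ and the Euclidean diameter of $P$ can be approximated within $O((n\log m)^{1/4})$ in randomized polynomial time. For every $0<\epsilon<1/4$, approximating either one within $n^{1/4-\epsilon}$ is NP-hard.*

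**Proof.** Boundedness implies $m>n$. The diameter is $R(P-P)$, and $P-P$ has the form (3.1) with $2m$ inequalities. So Theorem 1 applies to both quantities.

For the hardness, take $P=\{\mathbf S\mathbf u\mid\mathbf u\in\mathcal C,\ u_0\le1\}$ in the preceding proof. Then $R\le R(P)\le R+1$. Since $0\in P$, the diameter lies between $R(P)$ and $2R(P)$. The result follows from (5.3) and $n\le V^{k+2}$. □

## 6 Discussions and Conclusions

Chang and Lin identified $\nu_*$ as the point where ν-SVM stops corresponding to a $C$-SVM. Our results describe the computational change at the same point. Above $\nu_*$, one convex quadratic program solves $(E_\nu)$ exactly. Below it, the best polynomial-time ratio has exponent exactly $1/4$, unless P = NP. For randomized methods, the corresponding assumption is $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The repeated points in Theorem 2 are only a convenience. By (2.1), moving every training vector by at most ζ changes $\gamma_\nu$ by at most $\nu\zeta$. Hence the gap persists for data in general position.

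Some questions remain. Theorem 2 concerns relative error in the worst case, and its instances have coordinates of very different magnitudes. It does not exclude better guarantees for well-conditioned or random data. We also do not know whether the factor $(\log l)^{1/4}$ in Corollary 1 is needed.

Finally, the number of directions in Lemma 3 was chosen to keep the proof short, and we have run no experiments. The output of Algorithm 1 can be used to start any existing descent method for Eν-SVM, which then inherits the same guarantee. Whether a much smaller set $G$ gives good starting points in practice remains to be tested.
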